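# Streaming PCA Below the Completion Threshold: The Price of Cancelling a Component

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study one-pass principal component analysis (PCA) of a rank-$k$ spiked model in dimension $p$. Each entry survives with probability $\delta$, memory is $O(pk)$, and a typical sample is too sparse to be completed. Known global guarantees for this regime grow polynomially with the condition number and the inverse accuracy. We show that both dependences can be traded away. By waiting for favourable erasure patterns, a block power method can remove any number of leading components from its own noise. Each removed component multiplies the sample size by $1/\pi$, where $\pi=1-\exp(-\delta p/(\mu^2k))$ and $\mu$ is the incoherence. We prove that no estimator, whatever its memory, pays a lower price per component. For subpolynomial rank and incoherence, the two bounds determine the exponent of the minimax sample complexity.

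**Keywords:** streaming PCA, erasures, sample complexity, volume sampling, minimax lower bounds

## 1. INTRODUCTION

Principal components can be learned from vectors that are far too incomplete to be reconstructed. Mitliagkas, Caramanis and Jain [20] proposed doing so in one pass, with no more memory than the output occupies. For a $\mu$-incoherent signal with singular values $1=\lambda_1\ge\dots\ge\lambda_k$ and noise variance $\sigma^2$, their main theorem gives accuracy $\epsilon$ after

$$\tilde O\left(\frac{k\mu^2/p+\sigma^2+pk^2(\mu^2/p+\sigma^2)^2}{\lambda_k^4\,\epsilon^2\delta^2\,\log\frac{\sigma^2+0.75\lambda_k^2}{\sigma^2+0.5\lambda_k^2}}\right)\tag{1}$$

samples. The factor $\lambda_k^{-4}\epsilon^{-2}$ remains even when $\sigma=0$, because erasures turn the strong components into noise that hides the weak ones.

Imputation could remove this noise. In the *no-completion regime* $\delta p\le\mu^2k$, however, a typical sample may miss the support of a component altogether. Some samples are luckier. We determine how long one must wait for them and how much they are worth.

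Set $\lambda_{k+1}=0$, $\pi=1-e^{-\delta p/(\mu^2k)}$, and

$$\gamma_r=\max\Big\{\lambda_{r+1}^2,\ \frac{p\sigma^2}{\mu^2k},\ \epsilon^2\lambda_k^2\Big\},\qquad \Psi_r=\frac1{\pi^{r}}\cdot\frac{\gamma_r(\gamma_r+\lambda_k^2)}{\delta\,\epsilon^2\lambda_k^4},\qquad \Psi=\min_{0\le r\le k}\Psi_r.\tag{2}$$

Here $\gamma_r$ is the noise left after cancelling $r$ components, and $\pi^{-r}$ is the waiting time.

**Our contributions:**

- **Algorithm.** We give a block power method that selects samples by their erasure pattern and imputes them without bias. It converges from a random start at every erasure rate.
- **Sample Complexity.** It needs $\tilde O(\mu^2k\,\pi^{-4}\Psi)$ samples. Without noise, it can make the dependence on $\epsilon$ and on the condition number polylogarithmic, even when $\delta p<k$. With no cancellation at all, it improves (1) by a factor $k^2$ at high noise.
- **Optimality.** In the no-completion regime, every estimator needs $(\pi/k)^{O(1)}\Psi^{1-o(1)}$ samples. In particular the base $\pi$ is exact, including the constant in its exponent.
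- **Memory Complexity.** The algorithm stores $O(pk)$ numbers.

For example, let $\mu^2=6$, $k=\lceil\log_2p\rceil$ and $\pi=1/8$, so that $\delta p\approx0.8k$. Let $\sigma=0$ and let $\epsilon$ be a small constant. Take $\lambda_j^2=1$ for $j\le k/3$ and $\lambda_j^2=1/p$ otherwise. Bound (1) is $p^{3+o(1)}$, and cancelling all components costs $p^{4+o(1)}$. Our results show that the true complexity is $p^{2+o(1)}$.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $X^i$ is row $i$ of $X$. For random $X$, put $\|X\|_{(u)}=(\mathbb E\|X\|^u)^{1/u}$. The letters $c,C$ denote positive absolute constants. $\tilde O$ hides a fixed power of the logarithm $L$ defined in Theorem 1.

## 2. PROBLEM FORMULATION

**System Model.** The samples are independent copies of

$$\mathbf x=A\mathbf z+\mathbf w,\qquad A=U\Lambda,\qquad \mathbf w=\sigma\mathbf w_0 .$$

The matrix $U\in\mathbb R^{p\times k}$ has orthonormal columns, $k<p$, and $\Lambda$ is diagonal with $1\ge\lambda_1\ge\dots\ge\lambda_k>0$. The vector $(\mathbf z,\mathbf w_0)$ is centred with identity covariance, and its inner product with any unit vector has $\|\cdot\|_{(u)}\le K\sqrt u$ for all $u\ge2$. We treat $K$ as a constant. This covers Gaussian data and independent bounded coordinates as in [20]. Write $M=AA^\top$ and $\Sigma=M+\sigma^2I$.

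Each coordinate belongs to the observed set $\Omega$ with probability $\delta$, independently of everything else. We see $\Omega$ and $\mathbf x_\Omega$, once. The matrix $U$ is *$\mu$-incoherent* if $\|U^i\|^2\le\mu^2k/p\le1$ for every $i$.

**Objective and Metric.** The output is a $p\times k$ matrix $\hat U$ with orthonormal columns. Its error is $\operatorname{dist}(U,\hat U)=\|\Pi\hat U\|$, where $\Pi=I-UU^\top$.

## 3. RELATED WORK

### 3.1 Unbiased Covariance Estimation

The method of [20] feeds Lounici's reweighted covariance estimator [18] to the block power method of [19]. Sharper analyses of noisy power and Oja iterations have appeared since [12, 15, 11]. When applied to that estimator, they inherit its variance.

Among batch results, Zhu, Wang and Samworth [25] prove reweighting nearly minimax for $k=1$ at constant noise. Cai et al. [4] and Yan, Chen and Fan [23] treat general rank. Their bounds are polynomial in the condition number and decay as $n^{-1/2}$ even without noise. One-sided matrix completion [7, 24] also works from products of pairs of entries.

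### 3.2 Imputation-based Algorithms

GROUSE [2] and SNIPE [10] converge linearly near the solution when typical samples have more than $k$ entries. The global completion guarantees of Cai, Lu and You [5] also require this.

Closest in spirit is primePCA [25], which screens out samples whose regression is ill conditioned. It is a batch method, and its contraction theorem is local and noiseless. We know of no earlier result that establishes the trade-off (2), even with unlimited memory.

### 3.3 Borrowed Tools

Our bias correction is augmented inverse probability weighting [21]. We use ridge leverage scores [1] and a geometrically decreasing ridge, as in [16]. Stagewise refinement is standard in matrix completion [13, 5].

The first step of Lemma 3 combines the sequential determinantal sampler [14], its rejection form [3], and an inverse-moment identity for volume-rescaled sampling [9]. Its coupon-collector comparison resembles matroid sampling [17]. Our lower bound starts from a block construction like that of Candès and Tao [6].

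## 4. ALGORITHM

The parameters are a target level $\gamma$, a leverage bound $\ell$, a logarithmic factor $L$ and a block size $B$. Put $\chi=1+\ell/\delta$ and $k'=\min(2k,p)$. The exponents $m_1,m_2,m_3$ below are sufficiently large absolute constants, chosen in that order.

The algorithm holds a dictionary $Y\in\mathbb R^{p\times k'}$ and a level $\theta$. It treats each sample in three steps.

**Split.** Select each observed coordinate with probability $(1-e^{-\delta})/\delta$, and give it a Poisson($\delta$) count conditioned to be positive. All other counts are zero. Unconditionally, the counts are independent Poisson($\delta$) variables.

Split them at random into three independent families with means $q_0=\delta-2q$, $q$ and $q$, where $q=\delta/L^2$. Let $P_0,P_1,P_2$ be the diagonal matrices of these counts. All three vanish outside $\Omega$.

**Test.** Let
$$H=Y^\top Y+\theta I,\qquad H_0=Y^\top P_0Y+\theta\delta\chi I .$$
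Accept the sample if $H_0\succeq\delta L^{-m_1}H$, and discard it otherwise.

**Impute.** For an accepted sample, form
$$\mathbf f=YH_0^{-1}Y^\top P_0\mathbf x,\qquad \mathbf y=\mathbf f+\tfrac1qP_1(\mathbf x-\mathbf f),\qquad \mathbf y'=\mathbf f+\tfrac1qP_2(\mathbf x-\mathbf f).$$

Acceptance depends only on $P_0$. Given $(\mathbf z,\mathbf w,P_0)$, the vectors $\mathbf y,\mathbf y'$ are independent with mean $\mathbf x$. Hence $\mathbb E\,\mathbf y\mathbf y'^\top=\Sigma$ for every dictionary.

A *block* consists of $B$ accepted samples, and $\tilde\Sigma$ is its average of $(\mathbf y\mathbf y'^\top+\mathbf y'\mathbf y^\top)/2$. Every occurrence of $\tilde\Sigma$ below uses a new block. The routine orth returns $k'$ orthonormal columns whose span contains the range of its argument.

**Algorithm 1**

1. Draw a standard Gaussian $G\in\mathbb R^{p\times2k}$. Set $Y=0$, $J=\max\{0,\lceil\log_2(1/\gamma)\rceil\}$ and $T=\lceil\log_2p\rceil+2$.
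2. For $\theta=2^J\gamma,\dots,2\gamma,\gamma$:
   - (a) Set $Q\leftarrow\operatorname{orth}(G)$. Let $\hat\sigma^2$ be the least eigenvalue of $Q^\top\tilde\Sigma Q$.
   - (b) Repeat $T$ times: $Q\leftarrow\operatorname{orth}(\tilde\Sigma Q-\hat\sigma^2Q)$.
   - (c) Set $\hat H\leftarrow Q^\top\tilde\Sigma Q$. If $\theta=\gamma$, return $Q\hat V$, where $\hat V$ holds the top $k$ eigenvectors of $\hat H$.
   - (d) Set $W\leftarrow Q(\hat H+\frac\theta2I)^{-1/2}$. Replace $Y$ by the average of $\mathbf y\zeta^\top$ over a new block. Here $\zeta=W^\top\mathbf y'$ if this vector has norm at most $L^{m_2}\chi^2\sqrt k$, and $\zeta=0$ otherwise.

Products with $\tilde\Sigma$ are accumulated sample by sample, so the memory is $O(pk)$.

## 5. CONVERGENCE ANALYSIS

The main theorem applies to every $U$.

**Theorem 1.** *Let $\epsilon\in(0,1]$. Choose $r\in\{0,\dots,k\}$, $\ell\in(0,1]$ and $\gamma$ such that*

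$$\gamma\ge\max\{\lambda_{r+1}^2,\ \sigma^2/\ell,\ \epsilon^2\lambda_k^2\},\qquad \ell_i:=\sum_jU_{ij}^2\frac{\lambda_j^2}{\lambda_j^2+\gamma}\le\ell\quad\text{for all }i.$$

*Put $\pi=1-e^{-\delta/\ell}$, $v_i=\sigma^2+\gamma\ell_i$, $v=\max_iv_i$ and $S=\max\{\sum_iv_i,\,kv\}$. Let*

$$N\ge\frac{S}{\delta\epsilon^2\lambda_k^2}\Big(1+\frac{v}{\delta\lambda_k^2}\Big).$$

*Run Algorithm 1 with $L=C_K\log\big(4pN\pi^{-r-3}(1+1/\gamma)\big)$ and $B=\lceil L^{m_3}\chi^3N\rceil$, where $C_K$ is sufficiently large in terms of $K$. With probability at least $0.99$, it returns $\hat U$ with $\operatorname{dist}(U,\hat U)\le\epsilon$ after reading at most*

$$n=L^{C}\,N\,\pi^{-(r+3)}$$

*samples.*

**Corollary 2.** *Let $U$ be $\mu$-incoherent, with $\pi$ and $\Psi$ as in (2). Each of the following sample sizes suffices:*

1. $\tilde O\Big(\dfrac{k+p\sigma^2}{\delta\epsilon^2\lambda_k^2}\Big(1+\dfrac{\sigma^2+\mu^2k/p}{\delta\lambda_k^2}\Big)\Big)$;
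2. $\tilde O(\mu^2k\,\pi^{-4}\,\Psi)$;
3. $\tilde O\big(k\,\delta^{-1}\pi^{-(k+3)}\big)$, *if $\sigma=0$.*

*Proof.* For part 1, take $r=0$, $\ell=\delta$ and $\gamma=(1+\sigma^2)/\delta$, and use $v_i\le\sigma^2+\|U^i\|^2$.

For part 2, take $\ell=\mu^2k/p$ and $\gamma=\gamma_r$ for the minimizing $r$. Then $v\le2\ell\gamma_r$, $S\le pv$ and $\ell/\delta\le1/\pi$.

For part 3, take the same $\ell$ and $r=k$. Decrease $\epsilon$ until $\epsilon^2\le\delta$, and set $\gamma=\epsilon^2\lambda_k^2$. Then $v\le\gamma$ and $S\le k\gamma$, so $N=2k/\delta$ is allowed. ∎

Suppose $\delta\lambda_k^2\le\sigma^2+\mu^2k/p$, which holds throughout the no-completion regime. Part 1 then replaces the term $(\mu^2k+kp\sigma^2)(k\sigma^2+\mu^2k/p)$ in (1) by $(k+p\sigma^2)(\sigma^2+\mu^2k/p)$. This saves $\mu^2$ at low noise and $k^2$ at high noise.

Outside this range, (1) as printed omits a necessary term. For $k=\delta=1$, $\sigma^2=p^{-1/2}$ and constant $\mu,\epsilon$, it is polylogarithmic, although ordinary PCA then needs order $\sqrt p$ samples.

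Parts 2 and 3 can improve on (1) by arbitrarily large powers of $p$. We now state the lemmas behind Theorem 1. Their proofs are in Appendix B.

### 5.1 Waiting for a Good Pattern

Suppose $d$ orthonormal vectors are spread evenly over disjoint sets of $1/\ell$ coordinates. Poisson counts of mean $\tau\ell$ hit all these sets with probability $(1-e^{-\tau})^d$. The next lemma says that this is the worst case, even if we also demand good conditioning. It applies when the probability is tiny, where the usual matrix Chernoff tail bound is vacuous.

**Lemma 3.** *Let $V\in\mathbb R^{p\times d}$ have orthonormal columns and $\|V^i\|^2\le\ell$. Let $P$ be diagonal with independent Poisson($\tau\ell$) entries. Suppose that $L\ge C$, $d\le e^L$, $\tau\le L$ and $(1-e^{-\tau})^d\ge e^{-2L}$. Then*

$$\mathbb P\big(V^\top PV\succeq\tau\ell L^{-9}I\big)\ge c\,(1-e^{-\tau})^d .$$

From now on, $a\lesssim b$ means $a\le L^Cb$. Constants depending on $K$ are absorbed, because $L$ is large. The hidden exponent never depends on an $m_i$ that is still to be chosen.

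Put $\omega_i=v_i/\gamma$, so that $\ell_i\le\omega_i\le2\ell$. Call a matrix $F$ *$b$-small* if $\|F\|\le b$ and $\|F^i\|\le b\sqrt{\omega_i}$ for all $i$. Call $Y$ a *$\theta$-dictionary* if

$$A=YR+F,\qquad Y=AR'+F',$$

where $\|R\|,\|R'\|\le40$ and $F,F'$ are $40\sqrt\theta$-small.

**Lemma 4.** *Let $\theta\ge\gamma$ and let $Y$ be a $\theta$-dictionary. A sample is accepted with probability at least $c\pi^r$. Conditionally on acceptance, $\|x_i-f_i\|_{(2L)}\lesssim\sqrt{\chi\theta\omega_i}$ for every $i$.*

### 5.2 One Stage

Fix a stage that begins with a $\theta$-dictionary. Its threshold is $\nu=\theta/2$ if $\theta>\gamma$, and $\nu=\lambda_k^2$ in the last stage. Define

$$d_i=\frac{\chi\theta\omega_i}{\delta},\qquad D=\operatorname{diag}(d_i),\qquad g=\max_id_i,\qquad \rho=\max\{\operatorname{tr}D,\,kg\},$$
$$h=g+\nu,\qquad \Theta=\Lambda^2+hI,\qquad \|X\|_\Gamma=\|(M+D)^{1/2}X\| .$$

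With $\bar N=\chi^3N$, the error parameters are

$$\alpha=L^{-2}\sqrt{k/\bar N},\qquad\beta=L^{-2}\sqrt{\rho/\bar N},\qquad\eta=\min\{L^{-2},\beta/\sqrt g\},\qquad\psi=\beta\sqrt h/\nu .$$

**Lemma 5.** *Let $\Delta=\tilde\Sigma-\Sigma$. Fix $X$ with at most $k$ columns and $Q$ with $k'$ orthonormal columns. Each of the following holds with probability at least $1-2e^{-L}$:*

$$\|\Theta^{-1/2}U^\top\Delta X\|\le\alpha\|X\|_\Gamma,\qquad\|\Pi\Delta X\|\le\beta\|X\|_\Gamma,\tag{3}$$
$$-\eta\,Q^\top(M+gI)Q\preceq Q^\top\Delta Q\preceq\eta\,Q^\top(M+gI)Q.\tag{4}$$

Let subscript 1 select the components with $\lambda_j^2\ge\nu$, and subscript 2 the others. No gap between the two groups is required.

**Lemma 6.** *There is an event for $G$, of probability at least $0.995$ and common to all stages, on which the following holds except with probability $CLe^{-L}$. After step (b), the span of $Q$ contains the columns of a matrix $X$ with*

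$$\Theta^{1/2}U^\top X=\begin{pmatrix}I\\Z\end{pmatrix},\qquad\|Z\|\le1,\qquad\|\Pi X\Theta_1^{1/2}\|\le48\psi .$$

**Lemma 7.** *Suppose $\theta>\gamma$ and the conclusion of Lemma 6 holds. Then steps (c) and (d) produce a $(\theta/2)$-dictionary, except with probability $Cpe^{-L}$.*

## 6. LOWER BOUND

Fix $\lambda_1\ge\dots\ge\lambda_k$. Let $\mathcal A$ be the class of $p\times k$ matrices whose column space is $\mu$-incoherent and whose $j$th singular value lies in $[\lambda_j/2,\lambda_j]$. Define $\pi$ and $\Psi$ as in (2).

**Theorem 8.** *Let $\mu^2\ge6$, $p\ge C\mu^2k^2$, $\delta p\le\mu^2k$ and $\epsilon\le1/30$. Suppose an estimator attains error at most $\epsilon$ with probability $0.99$ from $n$ Gaussian samples, for every $A\in\mathcal A$. Then*

$$n\ge c\,\pi^5k^{-14}\,\Psi\,e^{-C\sqrt{\log\Psi}} .$$

The proof is in Appendix C.

Assume in addition that $\delta p\ge1$, and that $\mu k$ and $\log(1/(\epsilon\lambda_k))$ are $p^{o(1)}$. Then $1/\pi\le2\mu^2k$ and $\Psi\ge1/\delta=p^{1-o(1)}$. By Corollary 2 and Theorem 8, **the minimax sample complexity over $\mathcal A$ is $\Psi^{1+o(1)}$, and one pass with $O(pk)$ memory attains it.**

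When $\mu k$ is a power of $p$, the two bounds remain a polynomial in $\mu k$ apart. We have not optimized the power of $L$, and the algorithm needs its parameters as inputs.

## APPENDIX

## A. PRELIMINARIES

**Trace exponentials.** Independent symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp\sum Z_i\le\operatorname{tr}\exp\sum\log\mathbb Ee^{Z_i}$ [22, Lemma 3.4]. Also, $e^{sx}-1\le x(e^s-1)$ for $x\in[0,1]$. So for independent Poisson($q$) counts $n_i$, vectors $\|a_i\|\le1$ and any real $s$,

$$\mathbb E\operatorname{tr}\exp\Big(s\sum n_ia_ia_i^\top\Big)\le\operatorname{tr}\exp\Big(q(e^s-1)\sum a_ia_i^\top\Big).\tag{5}$$

Let $F$ be $b$-small with at most $2k$ columns. Taking $s=1$ and $a_i^\top=F^i/(b\sqrt{2\ell})$ gives

$$\mathbb P\big(\|P_0^{1/2}F\|^2>2b^2(\delta+\ell u)\big)\le2ke^{-u}.\tag{6}$$

**Matrix Rosenthal inequality** ([8, Theorem A.1], after symmetrization and dilation). For independent centred $d_1\times d_2$ matrices and $u\ge2+2\log(d_1+d_2)$,

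$$\Big\|\sum Z_t\Big\|_{(u)}\le C\sqrt u\,\Big(\Big\|\sum\mathbb EZ_tZ_t^\top\Big\|+\Big\|\sum\mathbb EZ_t^\top Z_t\Big\|\Big)^{1/2}+Cu\,\big\|\max_t\|Z_t\|\big\|_{(u)}.$$

Take $u=L$, note that $B^{1/L}\le C$, and apply Markov's inequality. For random vectors $\mathbf a,\mathbf b$ of dimension at most $p$, the average of $B$ independent copies of $\mathbf a\mathbf b^\top$ then deviates from its mean by

$$\lesssim\sqrt{\frac{\|\mathbb E\|\mathbf b\|^2\mathbf a\mathbf a^\top\|+\|\mathbb E\|\mathbf a\|^2\mathbf b\mathbf b^\top\|}{B}}+\frac{\|\mathbf a\|_{(2L)}\|\mathbf b\|_{(2L)}}{B},\tag{7}$$

except with probability $e^{-L}$.

**Relations between the parameters.** Put $\kappa=\chi(1+v/(\delta\lambda_k^2))$ and $b=1/\gamma+1/\lambda_k^2$. The definitions give $\|U^i\|^2\le vb\le2\delta\kappa$ and $S\ge k/b\ge k\epsilon^2\lambda_k^2/2$. Since $g/\rho=v/S$, we obtain

$$\|U^i\|^2\le2\delta\kappa,\qquad g\le2\delta\kappa\rho,\qquad\chi^2\kappa k/\delta\le2\bar N.\tag{8}$$

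Next use $\rho=\chi\theta S/(\gamma\delta)$ and $\omega_i\le2\ell$. In every stage but the last,

$$\chi^2\rho/\nu\le2\bar N,\qquad h/\nu\le5\chi^2.\tag{9}$$

In the last stage, $\rho h/\nu^2\le\epsilon^2\bar N$. Thus every stage satisfies

$$\rho h/\nu^2\le10\bar N,\qquad\psi\le4L^{-2},\qquad\eta g\le\psi\nu,\tag{10}$$

and the last stage has $\psi\le\epsilon L^{-2}$.

## B. PROOFS FOR THE UPPER BOUND

**Proof of Lemma 3.**

*Step 1: a bound with polynomial loss in $d$.* We show that for every $\tau>0$ and $d\ge1$,

$$\mathbb P\big(V^\top PV\succeq\tau\ell I/(4d^2)\big)\ge\tfrac16(1-e^{-\tau})^d.\tag{11}$$

Let each index arrive at Poisson rate $\ell$ during $[0,\tau]$. Until time $\tau d/(d+1)$, keep an arrival $i$ with probability equal to $1/\ell$ times the squared distance of $V^i$ from the span of the rows already kept.

When $j$ dimensions remain, these squared distances sum to $j$, so the total keeping rate is exactly $j$. The time needed to keep $d$ rows is therefore distributed as the maximum of $d$ standard exponentials. It is independent of the kept set $I_0$, whose law is $\det(V_{I_0})^2$. By concavity of $1-e^{-x}$, the process finishes in time with probability at least $e^{-1}(1-e^{-\tau})^d$.

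Condition on finishing. Add to $I_0$ the arrivals after time $\tau d/(d+1)$, whose counts have mean $q'=\tau\ell/(d+1)$. Let $(n_i)$ be the resulting counts, and put $G_0=V^\top\operatorname{diag}(n_i)V\preceq V^\top PV$. By Cauchy–Binet, their density relative to independent Poisson($q'$) counts is

$$\sum_{I_0}\det(V_{I_0})^2\prod_{i\in I_0}\frac{n_i}{q'}=\frac{\det G_0}{q'^d}.$$

Under the Poisson law, Cauchy–Binet also shows that each principal minor of $G_0$ of order $d-1$ has mean $q'^{d-1}$. Hence $\mathbb E\operatorname{tr}G_0^{-1}\le d/q'$ under the conditioned law. Markov's inequality gives $G_0\succeq q'I/(2d)$ with probability at least $1/2$. This proves (11).

*Step 2: reducing the dimension.* Put $\tau_2=\min(\tau,\log L)$ and $\tau_1=\tau-\tau_2$. Split $V^\top PV/\ell=H_1+H_2$ into the corresponding independent parts. Let $\mathcal W$ be the span of the eigenvectors of $H_1$ with eigenvalue below $L^{-2}$, and let $d'=\dim\mathcal W$. By (5),

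$$\mathbb Ed'\le e^{1/L}\,\mathbb E\operatorname{tr}e^{-LH_1}\le(1+3/L)\,de^{-\tau_1}.$$

Put $\pi_2=1-e^{-\tau_2}\le1-1/L$ and $\varphi(\tau)=-\log(1-e^{-\tau})\ge e^{-\tau}$. If $\tau_1>0$, then

$$\mathbb Ed'\cdot\log(1/\pi_2)\le(1+5/L)\,de^{-\tau}\le d\varphi(\tau)+10 .$$

Jensen's inequality gives $\mathbb E\pi_2^{d'}\ge e^{-10}(1-e^{-\tau})^d$. This also holds when $\tau_1=0$, since then $d'=d$.

Values $d'>3L^2$ contribute at most $e^{-3L}$ to this expectation. Also, (5) gives $\mathbb P(\|H_2\|>6L)\le e^{-3L}$. Apply (11) within $\mathcal W$, conditionally on $H_1$. With probability at least $c(1-e^{-\tau})^d$, we have $\|H_2\|\le6L$ and the compression of $H_2$ to $\mathcal W$ is at least $\tau_2/(36L^4)$.

On this event, write any vector as $a=a'+a''$ with $a'\in\mathcal W$ and $a''\perp\mathcal W$. Then

$$\|a''\|^2\le L^2a^\top H_1a,\qquad\|a'\|^2\le\frac{72L^4}{\tau_2}\big(a^\top H_2a+6L\|a''\|^2\big).$$

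Since $\tau/L\le\tau_2\le L$, we get $H_1+H_2\succeq c\tau L^{-8}I\succeq\tau L^{-9}I$. ∎

**Proof of Lemma 4.** Cauchy–Schwarz gives $|A^ia|^2\le\ell_i(\|Aa\|^2+\theta\|a\|^2)$. Substituting $Y=AR'+F'$ yields

$$|Y^ia|\le\sqrt{\ell_i}\,\|Ya\|+120\sqrt{\theta\omega_i}\,\|a\|.\tag{12}$$

*Acceptance.* Let $V$ hold the $d$ left singular vectors of $Y$ with singular value at least $L^2\sqrt\theta$. The $(r+1)$th singular value of $Y$ is at most $40\lambda_{r+1}+40\sqrt\theta\le80\sqrt\theta$, so $d\le r$. By (12),

$$\|V^i\|^2\le\ell':=\max\{(1+170/L^2)^2\ell,\ q_0/L\}.$$

Put $\tau'=q_0/\ell'\le L$ and $\tau=\delta/\ell$. We claim that $(1-e^{-\tau'})^d\ge c\pi^r\ge e^{-2L}$. This is immediate if $\tau'=L$. Otherwise $(1-C/L^2)\tau\le\tau'\le\tau\le2L$. Since $-(\log\varphi)'(x)\le1+1/x$ and $r\varphi(\tau)\le L$,

$$d\varphi(\tau')\le(1+C/L)\,r\varphi(\tau)\le r\varphi(\tau)+C,$$

which proves the claim.

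Lemma 3 now gives $V^\top P_0V\succeq q_0L^{-9}I$ with probability at least $c\pi^r$. By (12), the matrix $Y_0=Y-VV^\top Y$ is $(L^2+120)\sqrt\theta$-small. So (6) gives $\|P_0^{1/2}Y_0\|^2\lesssim\theta\delta\chi$ except with probability $e^{-2L}$. When both events hold, every $a$ satisfies

$$\sqrt\delta\,\|VV^\top Ya\|\lesssim\|P_0^{1/2}VV^\top Ya\|\lesssim\|P_0^{1/2}Ya\|+\sqrt{\theta\delta\chi}\,\|a\|.$$

Hence $\delta\,a^\top Ha\lesssim a^\top H_0a$, and the sample is accepted if $m_1$ is large enough.

*Residual.* Substituting $A=YR+F$ gives

$$\mathbf x-\mathbf f=(F\mathbf z+\mathbf w)+\theta\delta\chi\,YH_0^{-1}R\mathbf z-YH_0^{-1}Y^\top P_0(F\mathbf z+\mathbf w).$$

On acceptance, (12) implies $\|Y^iH_0^{-1/2}\|^2\lesssim\omega_i/\delta$. We always have $\|H_0^{-1}\|\le1/(\theta\delta\chi)$ and $\|H_0^{-1/2}Y^\top P_0^{1/2}\|\le1$. Thus, given $P_0$, coordinate $i$ of the residual is a linear form in $(\mathbf z,\mathbf w_0)$ with coefficient norm

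$$\lesssim\sqrt{\omega_i/\delta}\,\Big(\sqrt{\theta\delta\chi}+\|P_0^{1/2}F\|+\sigma\|P_0\|^{1/2}\Big).$$

By (6), Poisson tails and $\sigma^2\le\theta\ell$, the bracket has $\|\cdot\|_{(2L)}\lesssim\sqrt{\theta\delta\chi}$. Conditioning on an event of probability at least $ce^{-L}$ increases this norm by at most a constant factor. ∎

**Proof of Lemma 5.** All expectations from here on are conditional on acceptance. Write $\mathbf y=A\mathbf z+\xi$, where $\xi=\mathbf w+(P_1/q-I)(\mathbf x-\mathbf f)$. Define $\xi'$ likewise.

Given $(\mathbf z,\mathbf w,P_0)$, the second moment of $a^\top\mathbf z+b^\top\xi$ is
$$(a^\top\mathbf z+b^\top\mathbf w)^2+\sum_ib_i^2(x_i-f_i)^2/q .$$
Lemma 4 and $\sigma^2I\preceq D$ therefore give

$$\big\|\,\mathbb E[(a^\top\mathbf z+b^\top\xi)^2\mid\mathbf z,\mathbf w,P_0]\,\big\|_{(2)}\lesssim\|a\|^2+b^\top Db.\tag{13}$$

Lemma 4 also bounds $\max_i|x_i-f_i|/\sqrt{\delta d_i}$ by $L^C$ in $\|\cdot\|_{(2L)}$. (Coordinates with $d_i=0$ have zero residual.) Applying Rosenthal's inequality conditionally, to the sum over coordinates, gives

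$$\|X^\top\xi\|_{(2L)}\lesssim\|D^{1/2}X\|_F+\max_i\sqrt{d_i/\delta}\,\|X^i\|.\tag{14}$$

Put $\|X\|_{\Gamma,F}=\|(M+D)^{1/2}X\|_F$ and $[X]=\|X\|_{\Gamma,F}+\max_i\sqrt{d_i/\delta}\,\|X^i\|$. Conditional independence, Cauchy–Schwarz and (13) give $\mathbb E(a^\top\mathbf y)^2(b^\top\mathbf y')^2\lesssim\|a\|_\Gamma^2\|b\|_\Gamma^2$. Hence (7) yields, with probability at least $1-2e^{-L}$,

$$\|X'^\top\Delta X\|\lesssim\frac{\|X'\|_\Gamma\|X\|_{\Gamma,F}+\|X'\|_{\Gamma,F}\|X\|_\Gamma}{\sqrt B}+\frac{[X'][X]}{B}.\tag{15}$$

If $X$ has at most $2k$ columns, then $\|X\|_{\Gamma,F}\le\sqrt{2k}\|X\|_\Gamma$ and $[X]\le(\sqrt{2k}+\delta^{-1/2})\|X\|_\Gamma$. By (8), the two left factors in (3) obey these upper bounds:

| $X'$ | $\Vert X'\Vert_\Gamma$ | $\Vert X'\Vert_{\Gamma,F}$ | $[X']$ |
|---|---|---|---|
| $U\Theta^{-1/2}$ | $1$ | $\sqrt k$ | $3\sqrt{\kappa k}$ |
| $\Pi$ | $\sqrt g$ | $\sqrt\rho$ | $3\sqrt{\kappa\rho}$ |

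Since $\kappa k/\delta\le2B$ and $kg\le\rho$, the quantities in (3) are $\lesssim\sqrt{k/B}\,\|X\|_\Gamma$ and $\lesssim\sqrt{\rho/B}\,\|X\|_\Gamma$, respectively.

For (4), take $X=X'=Q(Q^\top(M+gI)Q)^{-1/2}$, for which $\|X\|_\Gamma\le1$. Then (15) is $\lesssim\sqrt{k/B}+1/(\delta B)$. By (8), this is at most $C\min\{\sqrt{\bar N/B},\sqrt{\rho/(gB)}\}$.

A large $m_3$ gives all three claims. ∎

**Proof of Lemma 6.** Standard Gaussian singular value bounds give, with probability at least $0.995$, that $U^\top G$ has full row rank and

$$\|(U^\top G)^+\|\le C/\sqrt k,\qquad\|G\|\le C\sqrt p,\qquad\|D^{1/2}\Pi G\|\le C\sqrt\rho .$$

The last bound uses $\mathbb E\|EG\|\le\|E\|_F+\sqrt{2k}\|E\|$ for fixed $E$. The matrix $D/\rho$ is the same in every stage, so this is a single event.

Since $k'>k$, the matrix $Q^\top MQ$ is singular. By (4) and (10), the error $s=\sigma^2-\hat\sigma^2$ therefore satisfies $|s|\le\eta g\le\psi\nu\le\nu/2$.

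Assume group 1 is nonempty, as otherwise there is nothing to prove. We construct $X_t$ in the span of the $t$th iterate, with $\Theta^{1/2}U^\top X_t=\binom I{Z_t}$, and track

$$a_t=1+\|Z_t\|,\qquad b_t=\|D^{1/2}\Pi X_t\|,\qquad\phi_t=\|\Pi X_t\Theta_1^{1/2}\|.$$

Note that $\|X_t\|_\Gamma\le a_t+b_t$ and $b_t\le\sqrt h\|\Pi X_t\|\le\phi_t$.

Start from $X_0=G(U^\top G)^+\binom{\Theta_1^{-1/2}}0$. Then $a_0=1$, $b_0\le C\sqrt{\rho/(kh)}$ and $\phi_0\le C\sqrt p$.

Let $X^+=(M+sI+\Delta)X_t$. The new block is independent of $X_t$, so (3) applies and gives

$$\Theta^{1/2}U^\top X^+=(\Lambda^2+sI)\binom I{Z_t}+\Theta E,\qquad\|E\|\le\alpha(a_t+b_t).$$

Put $e_t=4\alpha(h/\nu)(a_t+b_t)$. The top block is $\Phi=(\Lambda_1^2+sI)(I+E')$ with $\|E'\|\le e_t$. The bottom block has norm at most $(\nu+s)(\|Z_t\|+e_t)$.

If $e_t\le1/2$, set $X_{t+1}=X^+\Phi^{-1}$. We have

$$\|\Phi^{-1}\|\le\frac1{(1-e_t)(\nu+s)}\le\frac4\nu,\qquad\|\Phi^{-1}\Theta_1^{1/2}\|\le\frac{6\sqrt h}\nu .$$

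Together with $\Pi X^+=s\Pi X_t+\Pi\Delta X_t$ and (3), these give

$$a_{t+1}\le\frac{a_t}{1-e_t},\qquad b_{t+1}\le12\psi(a_t+b_t),\qquad\phi_{t+1}\le12\psi(a_t+\phi_t).$$

We show by induction that $a_t\le2$ and $b_t\le\max(b_0,1)$ for $t\le T$. By $kg\le\rho$, (8) and (10),
$$kh^2/\nu^2\le k+2\rho h/\nu^2\le22\bar N .$$
Hence $\alpha h/\nu\le5L^{-2}$. Also $\alpha(h/\nu)b_0\le C\psi$. The induction hypothesis thus gives $e_t\le CL^{-2}\le1/(2T)$. Since $(1-1/(2T))^{-T}\le2$ and $12\psi\le1/4$, the induction closes.

Finally, $\phi_1\le\sqrt p$ and $\phi_{t+1}\le(2+\phi_t)/4$. So $\phi_{T-1}\le2$, and $\phi_T\le48\psi$. ∎

**Proof of Lemma 7.** By (4), (10) and $\sigma^2\le\gamma\le\nu$,

$$\tfrac14I\preceq W^\top(M+\nu I)W\preceq2I.\tag{16}$$

In particular, $\|W\|_\Gamma^2\le10\chi^2$ by (9). The new dictionary is $Y=AR'+F'$, where $R'$ and $F'$ are the block averages of $\mathbf z\zeta^\top$ and $\xi\zeta^\top$.

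*Means.* By (13), $\mathbb E\|W^\top\mathbf y'\|^2\lesssim k\chi^2$. So truncation occurs with probability $\lesssim L^{-2m_2}\chi^{-2}$. Averaging over $P_1$ gives $\mathbb E\xi\zeta^\top=\mathbb E\mathbf w\zeta^\top$. Without truncation, the two means would be $A^\top W$ and $\sigma^2W$. Cauchy–Schwarz and (13) therefore give, for large $m_2$,

$$\|\mathbb ER'-A^\top W\|\le1/L,\qquad\|\mathbb EF'\|\le\sigma^2\|W\|+\sigma/L\le1.5\sigma .$$

Since $\sigma^2\le\nu\min(1,\omega_i)$ for every $i$, the matrix $\mathbb EF'$ is $1.5\sqrt\nu$-small.

*Fluctuations.* Apply (7) with $\mathbf b=\zeta$ and with $\mathbf a$ equal to $\mathbf z$, $\xi$ and each $\xi_i$ in turn. Truncation only reduces the variance terms. By (13) and (14), the deviations are at most $L^C$ times

$$\chi\sqrt{\frac kB}+\frac{\chi^2k}B,\qquad\chi\sqrt{\frac\rho B}+\frac{\chi^2\sqrt{k\kappa\rho}}B,\qquad\chi\sqrt{\frac{kd_i}B}+\frac{\chi^2\sqrt{kd_i/\delta}}B .$$

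Use (8), (9), $\kappa\ge\chi$ and $d_i=2\chi\nu\omega_i/\delta$. The three expressions are at most $C\sqrt{\bar N/B}$ times $1$, $\sqrt\nu$ and $\sqrt{\nu\omega_i}$, respectively.

For large $m_3$, it follows that $F'$ is $2\sqrt\nu$-small and that $R'=A^\top W+E_0$ with $\|E_0\|\le2/L$. In particular $\|R'\|\le2$.

*The reverse representation.* For $\lambda_j^2\le\nu$ we have $\lambda_j^2\le2\nu\lambda_j^2/(\lambda_j^2+\gamma)$. So $A_2$ is $\sqrt{2\nu}$-small. If group 1 is empty, take $R=0$ and $F=A$.

Otherwise, put $\bar X=X\Theta_1^{1/2}\Lambda_1^{-1}$, with $X$ from Lemma 6. Then

$$U_1^\top\bar X=\Lambda_1^{-1},\qquad\|U_2^\top\bar X\|\le\sqrt{2/\nu},\qquad\|\Pi\bar X\|\le1/\sqrt\nu .$$

Consequently $\|(M+\nu I)^{1/2}\bar X\|\le3$, and $A^\top\bar X=\binom I{Z'}$ with $\|Z'\|\le\sqrt2$. By (16), $\bar X=WR_1$ with $\|R_1\|\le6$. Expanding $YR_1$ gives

$$A\big(I+[E_0R_1,\ 0]\big)=Y[R_1,\ 0]+[-A_2Z'-F'R_1,\ A_2].$$

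The last matrix is $16\sqrt\nu$-small. The factor multiplying $A$ has an inverse of norm at most 2. Hence $A=YR+F$, where $\|R\|\le12$ and $F$ is $32\sqrt\nu$-small. ∎

**Proof of Theorem 1.** The first level has $\theta\ge\max(1,\gamma)$. So $A$ is $\sqrt{2\theta}$-small, and $Y=0$ is a $\theta$-dictionary. Lemmas 6 and 7 carry the dictionary property down to $\theta=\gamma$.

In the last stage, all components belong to group 1. Thus $X\Theta^{1/2}=U+\Pi X\Theta^{1/2}$, and

$$\|(I-QQ^\top)U\|\le48\psi.\tag{17}$$

It follows that $M_Q=Q^\top MQ$ has rank $k$, with $k$th eigenvalue at least $0.9\nu$. By (4),

$$\hat H-\sigma^2I=M_Q+(M_Q+gI)^{1/2}E\,(M_Q+gI)^{1/2},\qquad\|E\|\le\eta .$$

Let $\Xi$ be the diagonal matrix of its top $k$ eigenvalues. By (10), they are at least $\nu/2$. Let $\Pi_0$ project onto $\ker M_Q$. The eigenvalue equation gives

$$\Pi_0\hat V=\sqrt g\,\Pi_0E(M_Q+gI)^{1/2}\hat V\Xi^{-1}.$$

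Since $M_Q+gI\preceq2(\hat H-\sigma^2I+gI)$, we obtain $\|\Pi_0\hat V\|\le\eta\sqrt g\sqrt{8h}/\nu\le3\psi$.

The range of $Q(I-\Pi_0)$ is that of $QQ^\top U$. By (17), it is within distance $48\psi$ of the span of $U$. Therefore $\operatorname{dist}(U,Q\hat V)\le51\psi\le\epsilon$.

There are at most $(J+1)(T+3)\le L^2$ blocks. By Lemma 4 and Chernoff's inequality, each reads at most $CB\pi^{-r}$ samples, except with probability $e^{-L}$. Since $\chi\le2/\pi$, the total is as claimed. The overall failure probability is at most $0.005+CpL^2e^{-L}\le0.01$. ∎

## C. PROOF OF THE LOWER BOUND

Put $\ell=\mu^2k/p$ and $b=\lceil(1+1/k)/\ell\rceil$. The assumptions give $30\le b\le(1+2/k)/\ell$ and $(k+1)b\le p$. They also give $\delta/(2\ell)\le\pi\le\min\{\delta/\ell,2/3\}$.

Choose disjoint sets of coordinates $I_1,\dots,I_{k+1}$, each of size $b$. Since $\delta\le1/(Ck)$, concavity shows that $\Omega$ hits a given set with probability

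$$1-(1-\delta)^b\le1-e^{-(1+\delta)\delta b}\le(1+5/k)\pi.\tag{18}$$

**The instances.** By the Gilbert–Varshamov bound, there is a set $\mathcal V$ of at least $e^{b/8}$ sign vectors on $I_{k+1}$ with pairwise Hamming distances at least $b/4$. Let $\mathbf g_1,\dots,\mathbf g_{k-1}$ have independent uniform $[-1,1]$ entries on $I_k\cup I_{k+1}$ and vanish elsewhere. We reveal these vectors to the estimator.

For $\mathbf v\in\mathcal V$, let $H_{\mathbf v}$ have columns

$$\mathbf h_i=\frac1{\sqrt b}\Big(\mathbf 1_{I_i}+\frac{\mathbf g_i}{100k^2}\Big)\quad(i<k),\qquad\mathbf h_k=\frac{\mathbf 1_{I_k}+3\epsilon\mathbf v}{\sqrt b},$$

and set $A_{\mathbf v}=\frac34H_{\mathbf v}\Lambda$.

The terms involving the $\mathbf g_i$ form a matrix of norm at most $1/(50k)$. So the singular values of $H_{\mathbf v}$ lie in $[1-1/(50k),\,1.03]$. Its squared row norms are at most $(1+10^{-4}/k)/b$. An orthonormal basis of its range thus has squared row norms at most $(1+1/k)/b\le\ell$. Hence $A_{\mathbf v}\in\mathcal A$.

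For distinct $\mathbf v,\mathbf v'$, the last columns differ by a vector of norm at least $3\epsilon$ supported on $I_{k+1}$. A unit vector on $I_{k+1}$ has projection at most $0.13$ onto the range of $H_{\mathbf v}$. The two ranges are therefore more than $2\epsilon$ apart.

Take $\mathbf v$ uniform on $\mathcal V$. Let $\mathcal I$ be the mutual information between $\mathbf v$ and one sample, given the $\mathbf g_i$. Fano's inequality gives

$$n\,\mathcal I\ge b/10.\tag{19}$$

**Information in one pattern.** Fix $\Omega$ and put $j=|\Omega\cap(I_k\cup I_{k+1})|$. We may assume $j\ge1$. Among $I_1,\dots,I_{k-1}$, let $I_{r+1}$ be the $(j+4)$th set that $\Omega$ misses. If there is no such set, put $r=k$. In either case $r\ge1$.

Reveal $z_i$ for every $i<k$ such that $\Omega$ hits $I_i$. This can only increase the information. After the revealed terms are subtracted, the only informative data are $j$ Gaussian coordinates. Their covariance is $\Sigma_0+\frac9{16}\lambda_k^2\mathbf h\mathbf h^\top$, where $\mathbf h$ is the restriction of $\mathbf h_k$ and $\Sigma_0$ does not depend on $\mathbf v$.

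If $r<k$, restrict the $\mathbf g_i$ of the first $j+4$ missed sets to these coordinates. Let $s$ be the minimum of 1 and the least singular value of this $j\times(j+4)$ matrix. If $r=k$, put $s=1$. Then

$$\Sigma_0\succeq\nu_0I,\qquad\nu_0=c\,s^2k^{-4}\,\ell\,\max\{\lambda_{r+1}^2,\ \sigma^2/\ell\}.$$

Two hypotheses satisfy $\|\mathbf h-\mathbf h'\|^2\le36\epsilon^2j\ell$ and $\|\mathbf h\|^2,\|\mathbf h'\|^2\le j\ell$. We bound the information in three ways.

- It is at most $j$, because the law depends on at most $j$ signs.
- Conditioning on $z_k$ bounds every pairwise Kullback–Leibler divergence by $C\epsilon^2\lambda_k^2j\ell/\nu_0$.
- The symmetrized divergence of centred Gaussians is $\frac12\|\Sigma_1^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}\|_F^2$. This gives the bound $C\epsilon^2\lambda_k^4j^2\ell^2/\nu_0^2$.

The smallest of the three is at most

$$Cj^2k^8s^{-4}\,\frac{\epsilon^2\lambda_k^4}{\gamma_r(\gamma_r+\lambda_k^2)}=\frac{Cj^2k^8s^{-4}}{\delta\pi^r\Psi_r}.\tag{20}$$

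We claim that $\mathbb E[s^{-4}\mid\Omega]\le Ck^5$. Let $u_i$ be the distance of row $i$ of the $j\times(j+4)$ matrix from the span of its other rows. The least singular value is at least $(\sum_iu_i^{-2})^{-1/2}$, so $s^{-4}\le1+j\sum_iu_i^{-4}$.

Each $u_i$ is the length of the projection of row $i$ onto an independent five-dimensional subspace. By Cauchy–Binet, an orthonormal basis of that subspace has a $5\times5$ minor of absolute value at least $k^{-5/2}$. Conditioning on the remaining coordinates shows that the projection has density at most $k^{5/2}$. Since $\|x\|^{-4}$ is integrable near the origin of $\mathbb R^5$, we get $\mathbb Eu_i^{-4}\le Ck^{5/2}$. The claim follows because $j\le k$.

**Averaging over patterns.** A pattern with index $r$ misses at most $j+3$ of $I_1,\dots,I_{r-1}$. The number $X$ of such missed sets is independent of $j$. Put $y=\pi/\sqrt r$. By (18), the probability of index $r$, given $j$, is at most

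$$y^{-j-3}\,\mathbb Ey^X\le y^{-j-3}\big((1+5/k)\pi+y\big)^{r-1}\le y^{-j-3}\pi^{r-1}e^{5+\sqrt r}.$$

The count $j$ is Binomial($2b,\delta$), and $b\delta\le6\pi$. Hence

$$\mathbb E\,j^2y^{-j}\le\mathbb E(4/y)^j\le e^{8b\delta/y}\le e^{48\sqrt r}.$$

Summing (20) over $r$ gives

$$\mathcal I\le\frac{Ck^{14}}{\delta\pi^4}\,\max_r\frac{e^{C\sqrt r}}{\Psi_r}.$$

By (19) and $b\delta\ge\pi$, we conclude that $n\ge c\pi^5k^{-14}\min_re^{-C\sqrt r}\Psi_r$.

Finally, $\Psi_r\ge\pi^{-r}\ge(3/2)^r$, so $r\le3\log\Psi_r$. The function $xe^{-C\sqrt{\log x}}$ is increasing beyond a constant, and $\Psi_r\ge\Psi\ge1$. Theorem 8 follows. ∎
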